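# Minimum diagonal product estimation in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Summary

The minimum diagonal product estimator selects the $h$ observations whose marginal variances have the smallest product. We determine which observations these are. For a normal sample of size $n$, with $h/n$ at least one half and bounded away from one, the selected observations are those in a unique population ellipsoid, apart from a fraction $O_{\rm p}(n^{-1/8})$ of the sample. No condition is placed on the dimension $p$ or on the positive-definite covariance matrix. On average over the sample, the squared robust distances equal their population counterparts plus a jump of $4p/(h-3)$ outside the subset, with an error of smaller order than their spread. Under weak correlation this gives a necessary and sufficient condition on $p$ for the usual approximation to hold on average, and a corrected rule with the right asymptotic level however fast $p$ grows. We also show that a scalar consistency factor need not exist in fixed dimension, and that, as $p\to\infty$, a common shift of size $\exp\{o(p^{1/2})\}$ in one variable is masked.

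*Some key words:* Fisher consistency; High-dimensional data; Masking; Minimum covariance determinant estimator; Selection bias.

## 1. Introduction

Robust outlier detection usually begins by choosing a subset of apparently clean observations, and then judges each observation by its distance from that subset. The subset optimizes a criterion over exponentially many candidates, so it is not a random sample. The effect of this choice must be understood before a cut-off value can be justified.

Let $Y_i=(y_{i1},\ldots,y_{ip})^{\rm T}$ $(i=1,\ldots,n)$ be independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$ is positive definite with diagonal part $D$ and correlation matrix $R$. For a subset $H$ of size $h$, let $\hat\mu_j(H)$ and $s_j^2(H)$ be the mean and variance of the $j$th variable over $H$, both with divisor $h$. Put

$$
J_n(H)=\sum_{j=1}^p\log s_j^2(H),\qquad d_i^2(H)=\sum_{j=1}^p\frac{\{y_{ij}-\hat\mu_j(H)\}^2}{s_j^2(H)} .
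$$

Ro et al. (2015) introduced the minimum diagonal product subset $H_{\rm MDP}$, which minimizes $J_n$, as a substitute for the minimum covariance determinant subset of Rousseeuw (1985) when $p$ is large. Their test uses a rescaled version of $d_i^2(H_{\rm MDP})$. They proved that distances based on the full-sample mean and variances approximate the true diagonal distances, assuming weak correlation and $p=O(n^{1/\zeta})$ with $\zeta>1/2$. They suggested, without proof, that the robust distances behave similarly.

Later work has added Cornish–Fisher and finite-sample corrections (Ebadi et al., 2021), and has studied block diagonal and regularized criteria (Li & Jin, 2022; Boudt et al., 2020; Li et al., 2024). As far as we know, the limiting behaviour of $H_{\rm MDP}$ itself has not been established, even for fixed $p$. For the minimum covariance determinant in fixed dimension, Butler et al. (1993) treated elliptical distributions, and Cator & Lopuhaä (2012) treated general distributions with a unique population solution.

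Two obstacles prevent a transfer of that theory. First, the diagonal model is misspecified unless $R=I$, and without affine equivariance it is not clear that the population problem has only one solution. Second, the criterion fits $2p$ parameters to each candidate subset, so for large $p$ one might expect the choice to be driven by estimation error.

We show that neither difficulty materializes. The population solution is unique, and $H_{\rm MDP}$ approaches it at a rate that does not depend on $p$ or $\Sigma$. Estimation error affects the distances, to leading order, only through one known constant. All proofs are in the Appendix.

## 2. Methods and properties

### 2·1. *The population ellipsoid*

The method is equivariant under shifts and rescalings of the variables, so we take $\mu=0$ and $\Sigma=R$. Let $Y=(y_1,\ldots,y_p)^{\rm T}$ be a generic observation. We write $|\cdot|$ for Euclidean length or cardinality and $\|\cdot\|$ for the operator norm. Let

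$$
\tau=\{{\rm tr}(R^2)\}^{1/2},
$$

so that $p^{1/2}\le\tau\le p$ and $\|R\|\le\tau$. The true squared distance $|Y|^2$ has mean $p$ and variance $2\tau^2$, so $\tau$ is the scale on which errors matter. Throughout, $\gamma=h/n$ lies in $[1/2,\gamma_0]$ for a fixed $\gamma_0<1$, and $c$ and $C$ denote positive constants depending only on $\gamma_0$.

The population analogue of a subset is a weight, that is, a function $w$ of $Y$ with $0\le w\le1$ and $E(w)=\gamma$. Write $E_w(X)=E(wX)/\gamma$, and define

$$
m(w)=E_w(Y),\qquad a_j(w)=1/{\rm var}_w(y_j),\qquad J(w)=\sum_{j=1}^p\log{\rm var}_w(y_j).
$$

**Theorem 1.** *For every $p$ and $R$ there is exactly one positive vector $a^*$ such that*

$$
E\{y_j^2\mid Q^*(Y)\le q^*\}=1/a_j^*\quad(j=1,\ldots,p),\tag{1}
$$

*where $Q^*(Y)=\sum_j a_j^*y_j^2$ and $q^*$ is its $\gamma$-quantile. Let $w^*=1\{Q^*(Y)\le q^*\}$. Every weight $w$ satisfies $E_w(Q^*)\ge p$ and*

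$$
J(w)-J(w^*)\ge c\left[\,|m(w)|^2+|a(w)-a^*|^2+\{E_w(Q^*)-p\}+\tau\,(E|w-w^*|)^2\right].\tag{2}
$$

*In particular, $w^*$ is the only minimizer of $J$, up to null sets.*

The constant in (2) is free of $p$ and $R$, which is essential below. The proof rests on a strong convexity property of trimmed means of normal quadratic forms. This is a relative of the (B)-theorem of Cordero-Erausquin et al. (2004), whose stability was studied by Herscovici et al. (2023) and Putterman (2026).

The ellipsoid has the correct centre, but it need not have the shape of $D$.

**Proposition 1.** *Fix $p$ and $R$.*

(i) *If every power of $R$ has constant diagonal, then the entries of $a^*$ are equal for every $\gamma$.*

(ii) *Otherwise they are equal for at most finitely many $\gamma\in[1/2,\gamma_0]$.*

(iii) *If $R\ne I$ and one variable is independent of all the others, then they are equal for no $\gamma$.*

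Equicorrelated and circulant matrices fall under (i). The matrix with entries $0{\cdot}5^{|j-k|}$ and $p\ge3$ falls under (ii), since the diagonal of its square is not constant. Proposition 2 of Ro et al. (2015) already indicates that trimming shrinks the variances unequally.

### 2·2. *The selected subset and its distances*

Let $n\to\infty$, and let $p=p_n$ and $R=R_n$ be arbitrary sequences. Define

$$
H^*=\{i:Q^*(Y_i)\le q^*\},\qquad \Delta_n=\frac{4p}{h-3}.
$$

**Theorem 2.** *Let $n^{-1/8}\le\delta_n\le1$, and let $\hat H$ be a random subset of size $h$ with $J_n(\hat H)-\min_HJ_n(H)=O_{\rm p}(\tau\delta_n^2)$. Then*

$$
n^{-1}|\hat H\,\triangle\,H^*|=O_{\rm p}(\delta_n),\tag{3}
$$

$$
\frac1n\sum_{i=1}^n\left|d_i^2(\hat H)-Q^*(Y_i)-\Delta_n1(i\notin\hat H)\right|=O_{\rm p}(\tau\delta_n).\tag{4}
$$

*In particular, both statements hold for $\hat H=H_{\rm MDP}$ with $\delta_n=n^{-1/8}$.*

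The theorem covers fixed $p$, strong common factors, and dimensions growing faster than exponentially in $n$.

For a nonrandom subset, $d_i^2(H)$ has expectation $p$ when $i\in H$ and $p+\Delta_n$ otherwise. Such a distinction between retained and trimmed observations is familiar from Hardin & Rocke (2005) and Cerioli (2010). Equation (4) says that the same constant survives optimization over all subsets. The error is $o_{\rm p}(\tau)$ even when $\Delta_n$ is far larger than $\tau$.

By (3) and the Cauchy–Schwarz inequality, $\hat\mu_j(H_{\rm MDP})$ and $s_j^2(H_{\rm MDP})-1/a_j^*$ tend to zero in probability for each $j$. Uniqueness in (1) makes $a^*$ continuous in $\gamma$. Hence, for fixed $p$ and $R$ and convergent $h/n$, a scalar multiple of the estimated diagonal matrix is consistent for $D$ exactly when the limiting $a^*$ has equal entries. Proposition 1 shows that this is exceptional.

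### 2·3. *Threshold and corrected rule*

We call the correlation weak if $\|R\|/\tau\to0$. This is the Lindeberg condition for asymptotic normality of $|Y|^2$, and it follows from Condition A2 of Ro et al. (2015). Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution.

**Algorithm 1.** Corrected minimum diagonal product rule.

*Step* 1. Compute $H_{\rm MDP}$ and $e_i=d_i^2(H_{\rm MDP})-\Delta_n1(i\notin H_{\rm MDP})$.

*Step* 2. Find the median $M_2$ and the lower quartile $M_1$ of $e_1,\ldots,e_n$.

*Step* 3. Flag observation $i$ if $e_i>M_2+(z_\alpha/z_{1/4})(M_2-M_1)$.

**Corollary 1.** *Suppose that $\|R\|/\tau\to0$.*

(i) *There is a positive random scale factor $\hat c$ with*

$$
\frac1n\sum_{i=1}^n\left|d_i^2(H_{\rm MDP})/\hat c-|Y_i|^2\right|=o_{\rm p}(\tau)\tag{5}
$$

*if and only if $p/(n\tau)\to0$. In that case $\hat c={\rm median}_i\,d_i^2(H_{\rm MDP})/p$ is such a factor.*

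(ii) *Whatever the growth of $p$, the proportion of observations flagged by Algorithm 1 tends to $\alpha$ in probability.*

The factor in (i) is the one used by Ro et al. (2015), so their suggestion is correct, in the averaged sense (5), precisely when $p=o(n\tau)$. For bounded $\|R\|$ this means $p=o(n^2)$. Beyond that range no rescaling repairs the distances, whereas subtracting $\Delta_n$ does.

### 2·4. *Masking*

The breakdown point of the location estimator is close to one half when $h=[n/2]+1$ (Ro et al., 2015). That property concerns outliers tending to infinity with $n$ and $p$ fixed. Because Theorem 2 applies to approximate minimizers, it also describes outliers that are very large but finite.

**Corollary 2.** *Let $O$ be a nonrandom set of indices with $|O|/n\to\pi_0\in(0,1/2)$. Add $M\ge1$ to $y_{ij}$ for all $i\in O$ and $j\le k$, where $k\ge1$ and $M$ may depend on $n$ and*

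$$
k\log(1+M)=o(\tau).
$$

*Compute $\hat H=H_{\rm MDP}$, the estimates and the distances from the altered sample, and $H^*$ and $Q^*(Y_i)$ from the original one. Then (3) and (4) hold with $o_{\rm p}(1)$ and $o_{\rm p}(\tau)$ on their right-hand sides, and in probability*

$$
|\hat H\cap O|/h\to\pi_0,\qquad \hat\mu_1(\hat H)/M\to\pi_0 .
$$

*If also $\|R\|/\tau\to0$, the proportion of $O$ flagged by Algorithm 1 tends to $\alpha$.*

For example, let $p\to\infty$ and shift one variable by $\exp(p^{1/3})$ standard deviations in a tenth of the sample. For every $R$, the outliers enter the subset at the same rate as clean observations, and the location estimator has the same leading bias as the sample mean. The bias of the minimum covariance determinant is also known to grow rapidly with $p$ (Adrover & Yohai, 2002). The corollary argues for screening each variable separately before applying the method.

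## 3. Numerical illustration and scope

Table 1 evaluates the jump in units of the standard deviation of $|Y|^2$, at the sample size and dimensions used by Ro et al. (2015). The entries are computed from the formula, not simulated. They indicate that the jump can matter well before $p$ reaches $n^2$.

Table 1. *Values of $\Delta_n/(2^{1/2}\tau)$ when $n=100$ and $h=51$*

| Correlation | $p=50$ | $p=100$ | $p=200$ | $p=400$ |
|---|---|---|---|---|
| Independent | 0·42 | 0·59 | 0·83 | 1·18 |
| Autoregressive, parameter 0·5 | 0·32 | 0·46 | 0·65 | 0·91 |

Our results concern normal data and the raw estimator. We do not analyse the reweighting step, or show that a particular search algorithm finds an approximate minimizer. The bounds (4) and (5) are averages over observations, which suffices for the Type I error rate but not for familywise error. We do not claim that the exponent $1/8$ is optimal.

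## Appendix

### A·1. *Preliminaries*

Let $\varphi(x)=x-1-\log x$. Under any weight, $y_j$ has density at most $(2/\pi)^{1/2}$ and second moment at most 2. Hence

$$
\pi/24\le{\rm var}_w(y_j)\le2,\qquad m_j(w)^2\le2.\tag{A1}
$$

For a centred random vector $X$, the Cauchy–Schwarz inequality gives

$$
|E_w(X)|^2\le2\|{\rm cov}(X)\|.\tag{A2}
$$

We also use Schur's bound $\|A\circ B\|\le\|A\|\max_jB_{jj}$ for the entrywise product of positive-semidefinite matrices. The vector $(y_j^2)$ has covariance $2R\circ R$. Thus, with $1$ also denoting a vector of ones,

$$
|m(w)|^2+|a(w)-1|^2\le C\|R\|\le C\tau.\tag{A3}
$$

For an integrable, continuously distributed $X$, define the lower trimmed mean

$$
L(X)=\min_wE_w(X)=\max_q\{q-\gamma^{-1}E(q-X)_+\}.
$$

The extrema are attained when $q$ is the $\gamma$-quantile of $X$ and $w=1(X\le q)$.

**Lemma A1.** *Let $z_1,\ldots,z_p$ be independent standard normal variables, and let $\ell(x,b)=L\{\sum_ke^{x_k}(z_k-b_k)^2\}$. Then*

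(i) $\ell(x,b)\ge\ell(x,0)+c\sum_ke^{x_k}b_k^2$;

(ii) *$\ell(x,0)-c\sum_ke^{x_k}$ is convex in $x$.*

*Proof.* (i) For $z,b\ge0$ define $T=T(z,b)$ by $\Phi(T+b)+\Phi(T-b)=2\Phi(z)$, where $\Phi$ is the standard normal distribution function. Then $T(|z_k|,|b_k|)$ is distributed as $|z_k-b_k|$. Also $T(z,0)=z$ and $\partial T/\partial b=\tanh(bT)$, so $T\ge z$. For $z\ge1/4$ we get

$$
T-z\ge4\log\cosh(b/4)\ge c\min(b,b^2),
$$

and therefore $T^2\ge z^2+cb^2$. Since ${\rm pr}(|z_k|<1/4)<0{\cdot}2$, the event $|z_k|\ge1/4$ has probability at least $0{\cdot}6$ under every weight. Summing over $k$ and minimizing over weights proves (i).

(ii) Fix $x$, and put $\lambda_k=e^{x_k}$ and $Q=\sum\lambda_kz_k^2$, with $\gamma$-quantile $q$. Write a given direction as $v=v'+\kappa1$, choosing $\kappa$ so that $\sum v_k'\lambda_kE\{z_k^21(Q\le q)\}=0$. Let

$$
G(s)=E\Big(q-\sum_k\lambda_ke^{sv_k'}z_k^2\Big)_+ .
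$$

Then $G'(0)=0$, and

$$
\ell(x+sv,0)\ge e^{s\kappa}\{q-G(s)/\gamma\},\tag{A4}
$$

with equality at $s=0$.

In the variables $u_k=\log(\lambda_ke^{sv_k'}z_k^2)$, the parameter $s$ only translates the density, since $\log z_k^2$ has density proportional to $\exp\{(\xi-e^\xi)/2\}$. So $G$ is smooth, and

$$
G''(0)/G(0)={\rm var}_\nu\Big(\sum v_k'z_k^2/2\Big)-E_\nu\Big(\sum v_k'^2z_k^2/2\Big),
$$

where $\nu$ has density $(q-Q)_+/G(0)$ relative to the normal law. In the variables $u_k$, the measure $\nu$ lives on the convex set $\sum e^{u_k}<q$. The Hessian of its negative log density is at least ${\rm diag}[z_k^2\{1/2+\lambda_k/(q-Q)\}]$.

For a density $e^{-U}$ with $\nabla^2U$ positive definite, Brascamp & Lieb (1976) proved that ${\rm var}(f)\le E\{\nabla f^{\rm T}(\nabla^2U)^{-1}\nabla f\}$. This bounds the variance above by $\frac12E_\nu\{\sum v_k'^2z_k^2(q-Q)/(q-Q+2\lambda_k)\}$, so

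$$
-G''(0)\ge\sum_k\lambda_kv_k'^2\,E\left\{\frac{z_k^2(q-Q)_+}{(q-Q)_++2\lambda_k}\right\}.
$$

The variable $z_k^2$ falls in any interval of length $1/64$ with probability less than $0{\cdot}1$. Conditioning on the other variables shows that the event $\{z_k^2\ge1/64,\ q-Q\ge\lambda_k/64\}$ has probability at least $\gamma-0{\cdot}2$. Each expectation in the last display is therefore at least $c$.

As in (A1), $\ell(x,0)\ge c\sum\lambda_k$. So the right-hand side of (A4) has second derivative at zero equal to

$$
\kappa^2\ell(x,0)-G''(0)/\gamma\ge c\sum\lambda_k(\kappa^2+v_k'^2)\ge(c/2)\sum\lambda_kv_k^2 .
$$

A continuous function on a line is convex if it is touched from below at every point by a smooth function with nonnegative second derivative there. This proves (ii). $\square$

### A·2. *Proofs of Theorem 1 and Proposition 1*

*Proof of Theorem* 1. Define

$$
\Psi(m,t)=L\Big\{\sum_je^{t_j}(y_j-m_j)^2\Big\}-\sum_jt_j .
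$$

Let $T={\rm diag}(e^{t_j})$, and let $x(t)$ be the decreasing vector of log eigenvalues of $T^{1/2}RT^{1/2}$. Diagonalization shows that the first term of $\Psi$ is $\ell\{x(t),b\}$, where $\sum e^{x_k}b_k^2=\sum e^{t_j}m_j^2$. Also $\sum e^{x_k}=\sum e^{t_j}$.

The matrix $(T^{1/2}R^{1/2})(R^{1/2}T'^{1/2})$ has log eigenvalues $x\{(t+t')/2\}$. Its two factors have log singular values $x(t)/2$ and $x(t')/2$. By the inequalities of Weyl and Horn (Bhatia, 1997), $x\{(t+t')/2\}$ is majorized by $\{x(t)+x(t')\}/2$. The function in Lemma A1(ii) is symmetric and convex, and so respects majorization. It follows that $\Psi(0,t)-c\sum e^{t_j}$ is convex in $t$.

By (A1), $\Psi(0,\cdot)$ is coercive, so it has a unique minimizer $t^*$. Convexity and Lemma A1(i) give

$$
\Psi(m,t)-\Psi(0,t^*)\ge c\sum_j\{e^{t_j}m_j^2+e^{t_j^*}\varphi(e^{t_j-t_j^*})\}.\tag{A5}
$$

For every weight,

$$
J(w)+p=\min_{m,t}\Big[E_w\Big\{\sum_je^{t_j}(y_j-m_j)^2\Big\}-\sum_jt_j\Big]\ge\Psi\{m(w),\log a(w)\},\tag{A6}
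$$

and the minimum is attained only at $\{m(w),\log a(w)\}$. Put $a_j^*=e^{t_j^*}$ and define $w^*$ from $a^*$. Taking $(m,t)=(0,t^*)$ in (A6) gives $J(w^*)+p\le\Psi(0,t^*)$. By (A5) and (A6) equality holds, so $a(w^*)=a^*$, which is (1).

Conversely, let $a$ solve (1), with corresponding indicator $w$. The smooth function $\sum\{e^{t_j}E_w(y_j^2)-t_j\}$ lies above the convex function $\Psi(0,t)$, touches it at $t=\log a$, and is stationary there. Hence $\log a=t^*$.

Write $K=J(w)-J(w^*)$. Then (A1), (A5) and (A6) give $|m(w)|^2+|a(w)-a^*|^2\le CK$. Consequently

$$
E_w(Q^*)-p=K+\sum_j[\varphi\{a_j^*/a_j(w)\}+a_j^*m_j(w)^2]\le CK.
$$

On the other hand, $E_{w^*}(Q^*)=p$, so

$$
E_w(Q^*)-p=\gamma^{-1}E(|w-w^*|\,|Q^*-q^*|)\ge0.\tag{A7}
$$

It remains to bound (A7) from below. By (A1), ${\rm var}(Q^*)=2\sum a_j^*a_k^*R_{jk}^2$ lies between $c\tau^2$ and $C\tau^2$. A quadratic polynomial $P$ in a normal vector satisfies ${\rm pr}\{|P|\le u(EP^2)^{1/2}\}\le Cu^{1/2}$ (Carbery & Wright, 2001). So the distribution function $G$ of $Q^*$ has $G(q^*-2c_1\tau)\ge1/4$ for an absolute constant $c_1>0$.

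By Prékopa's theorem $G$ is log-concave, because $\{(y,q):Q^*(y)\le q\}$ is convex. Therefore $G'\le(\log G)'\le(\log4)/(c_1\tau)$ to the right of $q^*-c_1\tau$. It follows that ${\rm pr}(|Q^*-q^*|\le u\tau)\le Cu$ for all $u>0$. Thus (A7) is at least $u\tau(E|w-w^*|-Cu)$, and optimizing over $u$ completes (2). $\square$

*Proof of Proposition* 1. Let $q$ be the $\gamma$-quantile of $|Y|^2$. By uniqueness in (1), $a^*$ has equal entries if and only if $E\{YY^{\rm T}1(|Y|^2\le q)\}$ has constant diagonal. Size-biasing $\chi_1^2$ gives $\chi_3^2$, so this matrix is $\omega(R)$, where, with an independent $\chi^2_2$ variable,

$$
\omega(\lambda)=\lambda\,{\rm pr}(|Y|^2+\lambda\chi_2^2\le q)=\lambda E[1-\exp\{-(q-|Y|^2)_+/(2\lambda)\}].
$$

Since $\omega(R)$ is a polynomial in $R$, (i) follows.

The function $\omega$ is strictly concave. Jensen's inequality gives $\omega(R)_{jj}\le\omega(1)$, with equality exactly when $(R^2)_{jj}=1$, that is, when $y_j$ is independent of the other variables. This proves (iii).

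Finally, $E\{(y_j^2-y_k^2)1(|Y|^2\le q)\}$ is $q^{p/2+1}$ times an entire function of $q$. If it vanishes for infinitely many $\gamma\in[1/2,\gamma_0]$, it vanishes identically. Taking Laplace transforms shows that the $j$th and $k$th diagonal entries of $R(I+2sR)^{-1}$ agree for all $s>0$. Expansion in $s$ proves (ii). $\square$

### A·3. *Expansions uniform over subsets*

We separate the large eigenvalues of $R$ from the rest, as is common for spiked models (Aoshima & Yata, 2018). Let $\epsilon=C_0n^{-1/2}$, where $C_0$ is a large absolute constant, and let $\Pi$ project onto the eigenvectors with eigenvalues above $\epsilon\tau$. Write

$$
Y_i=F_i+N_i,\qquad F_i=\Pi Y_i=(f_{i1},\ldots,f_{ip})^{\rm T}.
$$

The two parts are independent and orthogonal, with covariances $R_F$ and $R_N$. With $\theta_j={\rm var}(f_{ij})$,

$$
\|R_N\|\le\epsilon\tau,\qquad\sum_j\theta_j\le\tau/\epsilon,\qquad{\rm rank}(R_F)\le\epsilon^{-2}.\tag{A8}
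$$

Let $\mathcal F$ denote $(F_1,\ldots,F_n)$, and let $y^{(j)}\sim N_n(0,I)$ be the $j$th column of the data matrix. We write ${\rm av}$ for an average over all $i$, and ${\rm av}_H$ for an average over $i\in H$. Put $r=n/100$, with $n$ large, and let $\|\cdot\|_r$ be the $L_r$ norm.

The next lemma iterates a Gaussian moment inequality, in the manner of Adamczak & Wolff (2015).

**Lemma A2.** *Consider at most $4^n$ even functions $g$ on $\mathbb R^n$, each smooth outside a subspace of codimension at least two. Suppose that, for $\zeta\sim N_n(0,I)$, each $g(\zeta)$ is in $L_r$ and*

$$
E|\nabla g(\zeta)|^2\le Cn^{-2},\qquad\{E\|\nabla^2g(\zeta)\|^r\}^{1/r}\le C/n.\tag{A9}
$$

*Then*

$$
E\max_g\Big|\sum_j\big[g(y^{(j)})-E\{g(y^{(j)})\mid\mathcal F\}\big]\Big|\le C\tau n^{-1/4}.
$$

*Proof.* Write the data matrix as $ZR^{1/2}$, with $Z$ standard normal. Put $f=\sum_jg(y^{(j)})$, and let $G$ be the matrix with columns $\nabla g(y^{(j)})$. Given $\mathcal F$, the gradient of $f$ in the remaining normal variables has length $\Gamma=\{{\rm tr}(GR_NG^{\rm T})\}^{1/2}$.

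A function $f$ of a standard normal vector satisfies $\|f-Ef\|_r\le Cr^{1/2}\|\,|\nabla f|\,\|_r$ (Pisier, 1986). This applies here because the singular set misses almost every line in any given direction. Using it first for $f$ given $\mathcal F$, and then for $\Gamma$, gives

$$
\|f-E(f\mid\mathcal F)\|_r\le Cr^{1/2}\|\Gamma\|_2+Cr\|\,|\nabla_Z\Gamma|\,\|_r.\tag{A10}
$$

Since $g$ is even, $\nabla g(\zeta)$ has mean zero. Its Hermite expansion gives $|E\{\nabla g(y^{(j)})^{\rm T}\nabla g(y^{(k)})\}|\le|R_{jk}|E|\nabla g(\zeta)|^2$. Hence

$$
E(\Gamma^2)\le E\,{\rm tr}(GRG^{\rm T})\le C\tau^2/n^2 .
$$

Let $\Lambda={\rm diag}\{\|\nabla^2g(y^{(j)})\|\}$. The chain rule and the Cauchy–Schwarz inequality give

$$
|\nabla_Z\Gamma|^2\le\|R_N^{1/2}\Lambda R_N^{1/2}\|\,\|R^{1/2}\Lambda R^{1/2}\|.
$$

For positive-semidefinite $S$, the Lieb–Thirring inequality states that ${\rm tr}\{(S^{1/2}\Lambda S^{1/2})^r\}\le{\rm tr}(S^r\Lambda^r)$ (Bhatia, 1997). Therefore

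$$
E\|S^{1/2}\Lambda S^{1/2}\|^r\le(C/n)^r\,{\rm tr}(S^r).
$$

Now ${\rm tr}(R^r)\le\tau^r$ and ${\rm tr}(R_N^r)\le\epsilon^{r-2}\tau^r$, while $\epsilon^{-2/r}\le C$. So $\|\,|\nabla_Z\Gamma|\,\|_r\le C\epsilon^{1/2}\tau/n$, and (A10) is at most $C\tau(n^{-1/2}+\epsilon^{1/2})$. Taking the maximum over $g$ costs a factor of at most $4^{n/r}$, which is a constant. $\square$

Let $\bar f_j(H)$ and $v_j(H)$ be the mean and variance of $f_{ij}$ over $H$, and let $\bar F(H)$ be the vector of means. Define

$$
V_j(H)=1-\theta_j+v_j(H),\qquad T_i(H)=|N_i|^2+\sum_j\frac{\{f_{ij}-\bar f_j(H)\}^2}{V_j(H)},\qquad k_h=E\log(\chi^2_{h-1}/h).
$$

**Lemma A3.** *With probability tending to one, for all $j$ and $H$,*

$$
c\le V_j(H)\le C,\qquad{\rm av}\,f_{ij}^2\le C\theta_j.\tag{A11}
$$

*Moreover, the maxima over $H$ of the following quantities are $O_{\rm p}(\tau n^{-1/4})$:*

$$
\Big|J_n(H)-pk_h-\Big[{\rm av}_H|Y_i|^2-p-|\bar F(H)|^2-\sum_j\varphi\{V_j(H)\}\Big]\Big|,\tag{A12}
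$$

$$
{\rm av}\,\big|d_i^2(H)-p-T_i(H)+{\rm av}_HT_k(H)-\Delta_n1(i\notin H)\big|.\tag{A13}
$$

*Proof.* By (A8), $f_{ij}=\theta_j^{1/2}b_j^{\rm T}Z_i$ for unit vectors $b_j$ and independent standard normal vectors $Z_i$ of dimension at most $n/C_0^2$. The usual bound on the largest singular value of a normal matrix gives the upper bounds in (A11).

A slab of half-width $1/8$ has normal probability less than $0{\cdot}1$, and slabs have Vapnik–Chervonenkis dimension $O(n/C_0^2)$. For large $C_0$, the uniform law of large numbers (Vershynin, 2018, Ch. 8) and bounded differences show that, with probability tending to one, no such slab contains more than $n/5\le2h/5$ of the $Z_i$. Then $v_j(H)\ge0{\cdot}6\,\theta_j/64$, which completes (A11).

For $y\in\mathbb R^n$, let $\bar y$ and $\beta$ be its mean and variance over $H$. For $u\in\{-1,1\}^n$, define the even functions

$$
g_H(y)=\log\beta-{\rm av}_Hy_k^2,\qquad g_{H,u}(y)={\rm av}\,u_i\{(y_i-\bar y)^2/\beta-y_i^2+{\rm av}_Hy_k^2\}.
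$$

To check (A9), write

$$
\beta=y^{\rm T}By,\quad{\rm av}_Hy_k^2=y^{\rm T}B_0y,\quad\psi={\rm av}\,u_i(y_i-\bar y)^2=y^{\rm T}Ay,\quad{\rm av}\,u_iy_i^2=y^{\rm T}A_0y .
$$

All four matrices have norm at most $C/n$, the differences $A-A_0$ and $B-B_0$ have rank at most two, and $|By|^2=\beta/h$. With $\bar u={\rm av}\,u_i$,

$$
\tfrac12\nabla g_H=(\beta^{-1}-1)By+(B-B_0)y,
$$

$$
\tfrac12\nabla g_{H,u}=(\beta^{-1}-1)Ay-(\psi\beta^{-2}-\bar u)By+(A-A_0)y-\bar u(B-B_0)y .
$$

At $y=\zeta$, the quantities $\beta-1$, $\psi-\bar u$, $|Ay|$ and $|By|$ are $O(n^{-1/2})$ in each fixed $L_k$ norm. The low-rank terms are $O(n^{-1})$ in $L_2$. Also, since $h\beta\sim\chi^2_{h-1}$,

$$
\|\beta^{-1}\|_{4r}\le h/(h-1-8r)\le2.\tag{A14}
$$

This gives the first bound in (A9). A further differentiation bounds both Hessians in norm by $Cn^{-1}(1+|y|^2/n)(1+\beta^{-2})$, and (A14) gives the second. So Lemma A2 applies.

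We next compute the conditional expectations. Given $\mathcal F$, a column has the form $y=x+\sigma\zeta$ with $\sigma^2=1-\theta_j$. Let $\bar x$ and $v$ be the mean and variance of $x$ over $H$, and put $V=\sigma^2+v$. We claim that

$$
E\log\beta=k_h+\log V+O\{v/(hV)\},\tag{A15}
$$

$$
E\frac{(y_i-\bar y)^2}{\beta}=\frac{\sigma^2+(x_i-\bar x)^2}{V}+\frac{4}{h-3}1(i\notin H)+O\Big\{\frac{v+(x_i-\bar x)^2}{hV}\Big\},\tag{A16}
$$

with absolute constants. Both are immediate if $\sigma=0$.

If $\sigma>0$, then $h\beta/\sigma^2$ is distributed as $\chi^2_{h-1+2P}$, where $P$ is Poisson with mean $\lambda=hv/(2\sigma^2)$. For $b\ge1$, the identity $E\{Pf(P)\}=\lambda Ef(P+1)$ and the bound ${\rm pr}(P\le\lambda/2)\le e^{-\lambda/8}$ give

$$
(b+\lambda)E(b+P)^{-1}-1=\lambda E\{(b+P)(b+P+1)\}^{-1}=O\{\lambda/(b+\lambda)^2\}.
$$

Thus, for $l=0,2,4$,

$$
\kappa_l=\frac h{\sigma^2}E\Big(\frac1{\chi^2_{h-1+l+2P}}\Big)=\frac{h}{(h-3+l)\sigma^2+hv}\Big\{1+O\Big(\frac{\sigma^2v}{hV^2}\Big)\Big\}.
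$$

Differentiating the Poisson mixture gives $\partial E(\log\beta)/\partial v=\kappa_2=V^{-1}+O\{\sigma^2/(hV^2)\}$. Integration from $v=0$ proves (A15).

For $i\notin H$, independence shows that the left-hand side of (A16) is

$$
\{\sigma^2(1+1/h)+(x_i-\bar x)^2\}\kappa_0 .
$$

For $i\in H$, use the following identity for $W\sim N_d(\nu,I)$, in which the chi-squared variables have noncentrality $|\nu|^2$ (Judge & Bock, 1978):

$$
E\{WW^{\rm T}f(|W|^2)\}=I\,Ef(\chi^2_{d+2})+\nu\nu^{\rm T}Ef(\chi^2_{d+4}).
$$

With $d=h-1$, it shows that the left-hand side of (A16) is

$$
\sigma^2(1-1/h)\kappa_2+(x_i-\bar x)^2\kappa_4 .
$$

Substituting $\kappa_l=h(h-3+l)^{-1}V^{-1}[1+O\{v/(hV)\}]$ proves (A16).

On the event (A11), the errors in (A15) and (A16), averaged over $i$ and summed over $j$, are at most $C\sum\theta_j/h\le C\tau n^{-1/2}$. Now

$$
J_n(H)=\sum_jg_H(y^{(j)})+{\rm av}_H|Y_i|^2,
$$

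so Lemma A2 and (A15) give (A12). Similarly,

$$
{\rm av}\,u_id_i^2(H)=\sum_jg_{H,u}(y^{(j)})+{\rm av}\,u_i(|Y_i|^2-{\rm av}_H|Y_k|^2).
$$

Apply Lemma A2 and (A16), using $|Y_i|^2-|F_i|^2=|N_i|^2$ and ${\rm av}_H\sum_j\{1-\theta_j+(f_{ij}-\bar f_j)^2\}/V_j=p$. Maximizing over $u$ gives (A13). $\square$

### A·4. *Proof of Theorem 2*

We match each subset with a population weight, using the lift zonoid of Koshevoy & Mosler (1998). Define the centred $2p$-vectors

$$
X_i=(f_{ij},\,f_{ij}^2-\theta_j)_{j\le p},\qquad\tilde X_i=(y_{ij},\,y_{ij}^2-1)_{j\le p}.
$$

The difference $\tilde X_i-X_i$ has entries $N_{ij}$ and $N_{ij}^2-E(N_{ij}^2)+2N_{ij}f_{ij}$. By Schur's bound and (A8),

$$
\|{\rm cov}(X_i)\|\le C\tau,\qquad\|{\rm cov}(\tilde X_i-X_i)\|\le C\epsilon\tau,\qquad E|X_i|^2\le3\tau/\epsilon.\tag{A17}
$$

Put

$$
\Xi_i=\big(1,\ w^*(Y_i),\ \{Q^*(Y_i)-EQ^*\}/\tau,\ (|Y_i|^2-p)/\tau,\ X_i/\tau^{1/2}\big).
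$$

Then $\|E(\Xi\Xi^{\rm T})\|\le C$ and $E|\Xi|^2\le C/\epsilon$.

*Step* 1. *Matching.* The compact convex sets

$$
\mathcal Z_n=\{{\rm av}\,w_i\Xi_i:0\le w_i\le1\},\qquad\mathcal Z=\{E(w\Xi):0\le w\le1\}
$$

have support functions ${\rm av}(b^{\rm T}\Xi_i)_+$ and $E(b^{\rm T}\Xi)_+$. Their Hausdorff distance is the largest difference between these functions over unit vectors $b$. By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), its expectation is at most $4(E|\Xi|^2/n)^{1/2}\le Cn^{-1/4}$. The set $\mathcal Z$ lies in a ball of radius $C$.

So there is a function $w$, with values in $[0,1]$, for which $E(w\Xi)$ is within $O_{\rm p}(n^{-1/4})$ of $n^{-1}\sum_{i\in\hat H}\Xi_i$. The first coordinate gives $E(w)=\gamma+O_{\rm p}(n^{-1/4})$. Mixing $w$ with the constant 0 or 1, in proportion $O_{\rm p}(n^{-1/4})$, turns it into a weight with

$$
|{\rm av}_{\hat H}\Xi_i-E_w(\Xi)|=O_{\rm p}(n^{-1/4}).\tag{A18}
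$$

Here $w$ depends on the sample, and $E_w$ integrates over an independent observation.

Next form $H'$ of size $h$ by adding to or removing from $H^*$ the required $O_{\rm p}(n^{1/2})$ indices, taking the smallest available. Given the indicators $w^*(Y_i)$, each $|\Xi_i|$ has mean at most $C\epsilon^{-1/2}$. Also ${\rm av}\,w^*(Y_i)\Xi_i$ is within $O_{\rm p}\{(n\epsilon)^{-1/2}\}$ of its mean. Hence (A18) also holds for the pair $(H',w^*)$.

*Step* 2. *Comparison of criteria.* Let $(H,w)$ be either pair. By (A2), (A17) and (A18), $|{\rm av}_HX_i-E_w(\tilde X)|=O_{\rm p}(\tau^{1/2}n^{-1/4})$. The means $\bar f_j(H)$ and $m_j(w)$ are bounded, by (A1) and (A11), so

$$
|\bar F(H)-m(w)|^2+\sum_j\{V_j(H)-1/a_j(w)\}^2=O_{\rm p}(\tau n^{-1/2}).\tag{A19}
$$

The population criterion can be written as

$$
J(w)=E_w|Y|^2-p-|m(w)|^2-\sum_j\varphi\{1/a_j(w)\}.
$$

For $x,x'\ge c$ we have $|\varphi(x)-\varphi(x')|\le C|x-x'|(|x-1|+|x'-1|)$. Compare the last display with (A12), using (A3), (A18), (A19) and the Cauchy–Schwarz inequality. This gives

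$$
J_n(H)=pk_h+J(w)+O_{\rm p}(\tau n^{-1/4}).
$$

Since $J_n(\hat H)\le J_n(H')+O_{\rm p}(\tau\delta_n^2)$, the weight matched with $\hat H$ satisfies

$$
J(w)-J(w^*)=O_{\rm p}(\tau\delta_n^2).\tag{A20}
$$

*Step* 3. *The subset.* The second coordinate of (A18) gives

$$
n^{-1}|\hat H\triangle H^*|=2\gamma-2E(ww^*)+O_{\rm p}(n^{-1/4})=E|w-w^*|+O_{\rm p}(n^{-1/4}).
$$

By (2) and (A20), this is $O_{\rm p}(\delta_n)$, proving (3).

*Step* 4. *The distances.* Suppress the argument $\hat H$. Since $\sum_jN_{ij}f_{ij}=0$, expansion gives

$$
T_i-Q^*(Y_i)=\xi+\eta^{\rm T}X_i-\sum_j(a_j^*-1)\{N_{ij}^2-E(N_{ij}^2)+2N_{ij}f_{ij}\},
$$

where $\xi$ does not depend on $i$, and $\eta=(-2\bar f_j/V_j,\ 1/V_j-a_j^*)_{j\le p}$.

By (2), (A11), (A19) and (A20), $|\eta|=O_{\rm p}(\tau^{1/2}\delta_n)$. The set $\mathcal Z_n$ has radius $O_{\rm p}(1)$, so ${\rm av}|\eta^{\rm T}X_i|=O_{\rm p}(\tau\delta_n)$. By (A3) and (A17), the last sum has mean zero and variance at most $C\epsilon\tau^2$. Hence

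$$
{\rm av}|T_i-Q^*(Y_i)-\xi|=O_{\rm p}(\tau\delta_n).
$$

Finally, the third coordinate of (A18), with (2) and (A20), gives ${\rm av}_{\hat H}Q^*(Y_i)=p+O_{\rm p}(\tau\delta_n)$. Substitution in (A13) cancels $\xi$ and proves (4). $\square$

### A·5. *Proofs of the corollaries*

*Proof of Corollary* 1. By (A3),

$$
{\rm var}(Q^*-|Y|^2)\le2\|R\|\,|a^*-1|^2\le C\|R\|^2=o(\tau^2).
$$

Put $b_n=E(Q^*)-p$. This is $O(\tau)$ by (A2), because $E_{w^*}(Q^*)=p$. Then (4) yields

$$
{\rm av}\,\big|e_i-|Y_i|^2-b_n\big|=o_{\rm p}(\tau).\tag{A21}
$$

Since $(|Y|^2-p)/(2^{1/2}\tau)$ is asymptotically standard normal, the empirical distribution of $(e_i-p-b_n)/(2^{1/2}\tau)$ converges weakly to $\Phi$ in probability. Its quartile and median converge too, which proves (ii).

For (i), note that $\tau/p\le\|R\|/\tau\to0$. If $\Delta_n=o(\tau)$, then (A21) holds with $d_i^2$ in place of $e_i$. The median is then $p+b_n+o_{\rm p}(\tau)$, so $\hat c\to1$. Writing $d_i^2/\hat c-p=(d_i^2-\hat cp)/\hat c$ gives (5).

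Conversely, suppose that (5) holds for some $\hat c$. The average of $d_i^2$ over $H_{\rm MDP}$ is exactly $p$, so $p/\hat c=p+O_{\rm p}(\tau)$ and $\hat c\to1$. Thus ${\rm av}\,|d_i^2-|Y_i|^2-(\hat c-1)p|=o_{\rm p}(\tau)$. By (A21), $\Delta_n1(i\notin H_{\rm MDP})$ is then within $o_{\rm p}(\tau)$, on average, of a quantity that does not depend on $i$. The subset and its complement both have at least $cn$ elements, so $\Delta_n=o(\tau)$. $\square$

*Proof of Corollary* 2. Let $W_j={\rm av}\,y_{ij}^2$ in the original sample. In either sample, $hs_j^2(H)$ has a central or noncentral $\chi^2_{h-1}$ distribution. Summing the moment bound (A14) over subsets therefore gives

$$
\|\max_Hs_j^{-2}(H)\|_2\le C .
$$

Also $s_j^2(H)\le4(M^2+W_j)$. Hence $E\max_H|\log s_j^2(H)|\le C\log(1+M)$.

The two criteria thus differ, uniformly in $H$, by $O_{\rm p}\{k\log(1+M)\}=o_{\rm p}(\tau)$. So $\hat H$ satisfies the hypothesis of Theorem 2 for the original sample, with some $\delta_n\to0$. This proves the statement about (3). The limits of $|\hat H\cap O|/h$ and $\hat\mu_1(\hat H)/M$ follow, because $O$ is nonrandom and ${\rm av}_{\hat H}y_{i1}=o_{\rm p}(1)$ in the original sample.

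Now let constants depend also on $\pi_0$. With probability tending to one, $\hat H$ contains proportions of shifted and of unshifted observations that are bounded away from zero. The altered standard deviations then satisfy $s_j(\hat H)\ge cM-(2W_j)^{1/2}$ for all $j\le k$, so $M^2\le C\{s_j^2(\hat H)+W_j\}$. In either sample, the contribution of such a variable to ${\rm av}\,d_i^2(\hat H)$ is therefore at most

$$
C\{1+W_j\max_Hs_j^{-2}(H)\},
$$

which has bounded expectation. The two sets of distances thus differ on average by $O_{\rm p}(k)=o_{\rm p}(\tau)$, proving the statement about (4).

Under weak correlation, (A21) then holds for the altered sample, with the original $|Y_i|^2$. Restricting it to $O$ shows that the standardized $e_i$ $(i\in O)$ also have limiting empirical distribution $\Phi$. This proves the last claim. $\square$
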